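# Limits of Adaptive Mixing Weights on Randomized Rings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized training with random mixing places $L$ learners on a fresh uniformly random ring in every iteration and averages with weights $1/3$. This multiplies the mean squared disagreement by about $1/3$. We study how much other weights can improve this averaging step when they are chosen causally, that is, with full knowledge of the models and of the past and present rings. We prove that for every causal choice of doubly stochastic weights, the product of $k=o(L)$ mixing matrices stays at spectral distance at least $(1/\sqrt3-o(1))^k$ from exact averaging, with probability $1-o(1)$. This range of $k$ is optimal up to a logarithmic factor. For $p$-dimensional models with isotropic initial disagreement and $p\log L\ll k\ll L/p^2$, the best mean-square factor per iteration is $1/3-\Theta(1/p)$. The lower bound needs both causality and double stochasticity. In particular, causal weights with unit row sums and at most one negative entry overall reproduce allreduce exactly in $O(\log^{3/2}L)$ expected iterations.

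## I. Introduction

Decentralized stochastic gradient descent (SGD) replaces the global allreduce of data parallel training by averaging among a few neighbors [1]. This helps with slow learners, but it leaves the local models in disagreement. The speed at which averaging removes the disagreement is therefore a central design question.

In [2], Cui et al. compared three averaging strategies for acoustic model training, extending [3]. Fixed mixing uses one ring and slows down as $L$ grows. Delay-by-one uses allreduce and averages exactly. Random mixing (RM) redraws the ring in every iteration. They proved that after $k$ iterations its expected spectral distance from exact averaging is at most $\sqrt{L-1}\,3^{-k/2}$. In [4], the underlying second-moment identity was established for arbitrary doubly stochastic matrices prescribed before the permutations are drawn. Neither analysis covers weights chosen after the ring is seen.

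Choosing better weights is a standard way to accelerate averaging. Static weights were optimized for fixed graphs in [5] and for random graphs in [6]. In [7], [8], learners select partners according to their current disagreement. In [9], [10], the mixing matrix is re-optimized during training from the current gradients or models. We know of no earlier result that determines the best rate such adaptive rules can achieve on random rings.

Time-varying weights can even give the exact average in finitely many steps [11]. In [12], $2\log_2L+2$ steps were shown to suffice when the graphs can be designed. Under unplanned random contacts, the exact linear methods we know, coalescing tokens [13] and algebraic gossip [14], take order $L$ rounds. The fast aggregation method in [15] sends messages to known addresses.

In this paper we keep the random rings of [2] and leave the weights free. Our main result is that no causal doubly stochastic rule improves the rate $1/\sqrt3$ during the first $o(L)$ iterations. Constructions then show that this bound is tight in the model dimension and nearly tight in the number of iterations. They also show that dropping causality or double stochasticity permits exact averaging in polylogarithmic time.

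Section II gives the model and the lower bound, and Section III gives the constructions. Sections IV and V contain a discussion and a summary. The longer proofs are in the appendices.

## II. Random Mixing with Adaptive Weights

### A. Mathematical Formulation

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $L$ exceeds an absolute constant. We write $|\cdot|$ for the Euclidean norm and $J=\mathbf 1\mathbf 1^{\mathsf T}/L$.

In iteration $k$, a uniformly random bijection $\pi_k:\mathbb Z_L\to\{1,\dots,L\}$ places the learners on a ring. A *mixing matrix* $T_k$ has $(T_k)_{vu}=0$ unless $u$ and $v$ are equal or adjacent on this ring. The models are the rows of $X_k\in\mathbb R^{L\times p}$, and

$$X_k=T_kX_{k-1}=M_kX_0,\qquad M_k=T_k\cdots T_1 .$$

This is the averaging part of the update in [2], transposed.

A rule for choosing the weights is *causal* if there is a filtration $(\mathcal F_k)$ such that $\pi_k$ and $T_k$ are $\mathcal F_k$-measurable and $\pi_k$ is independent of $\mathcal F_{k-1}$. Such a rule may be centralized, randomized and nonlinear. It may use any models or gradients observed so far.

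Doubly stochastic matrices preserve the average, so for them we may take $X_0$ *centered*, meaning $\mathbf 1^{\mathsf T}X_0=0$. Then $\|X_k\|_F^2$ is the squared disagreement. For the uniform weights $1/3$, the computation in [2, Appendix B] gives

$$\mathbb E\|M_k-J\|_F^2=(L-1)\theta^k,\qquad \mathbb E\|X_k\|_F^2=\theta^k\|X_0\|_F^2,\qquad \theta=\frac13-\frac{2}{3(L-1)} . \tag{1}$$

### B. Lower Bound

Adaptive weights can gain a constant factor per iteration on a scalar model, as Theorem 2 will show. A rule might therefore try to push the disagreement into a few directions and then attack those. We exclude this by tracking volumes, as is done for Lyapunov exponents [16]. The following estimate is proved in Appendix A.

**Proposition 1.** *Fix $V\in\mathbb R^{L\times r}$ with orthonormal centered columns. With probability at least $1-Cr^2/L$ over the ring, every doubly stochastic mixing matrix $T$ on that ring satisfies*

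$$\det(V^{\mathsf T}T^{\mathsf T}TV)\ge e^{-C}\,3^{-r}.$$

Thus all the free weights together gain only a constant factor, which must be shared among $r$ directions.

**Theorem 1.** *Fix a centered $X_0$ whose $r$ largest singular values are $s_1,\dots,s_r>0$. For every causal doubly stochastic rule and every $k\ge1$, with probability at least $1-Ckr^2/L$,*

$$\|X_k\|_F^2\ \ge\ r\,(s_1\cdots s_r)^{2/r}\;3^{-k}\,e^{-Ck/r}.$$

*Proof.* Let $Q$ consist of the top $r$ right singular vectors of $X_0$, and put $Y_t=X_tQ$. If $Y_{t-1}$ has rank $r$, let $V$ be an orthonormal basis of its column space. Then

$$\det(Y_t^{\mathsf T}Y_t)=\det(V^{\mathsf T}T_t^{\mathsf T}T_tV)\,\det(Y_{t-1}^{\mathsf T}Y_{t-1}).$$

The matrix $V$ is centered and independent of $\pi_t$. Proposition 1 and a union bound give $\det(Y_k^{\mathsf T}Y_k)\ge e^{-Ck}3^{-rk}(s_1\cdots s_r)^2$ with the stated probability. Finally, $\|X_k\|_F^2\ge\|Y_k\|_F^2\ge r\det(Y_k^{\mathsf T}Y_k)^{1/r}$ by the AM–GM inequality. ∎

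**Corollary 1.** *For every causal doubly stochastic rule and $1\le k\le L$:*

*(a) With probability at least $1-C(k/L)^{1/3}$,*
$$\|M_k-J\|_2\ge 3^{-k/2}\exp\!\big(-Ck\,(k/L)^{1/3}\big).$$

*(b) In expectation,*
$$\mathbb E\|M_k-J\|_F^2\ge\big(1-CkL^{-1/3}\big)\,L\,3^{-k}.$$

*Proof.* For (a), give $X_0$ exactly $r=\lfloor(L/k)^{1/3}\rfloor$ orthonormal centered columns, and use $\|X_k\|_F^2\le r\|M_k-J\|_2^2$. For (b), take $r=\lfloor L^{1/3}\rfloor$. Apply Theorem 1 to $\lfloor(L-1)/r\rfloor$ disjoint blocks of $r$ vectors from an orthonormal basis of $\mathbf 1^\perp$, and add the expectations. ∎

By (a), the rate in [2] is optimal among these rules for all $k=o(L)$. By (b) and (1), for $k=o(L^{1/3})$ the uniform weights minimize the mean squared Frobenius error up to a factor $1+o(1)$.

## III. Realization

We now construct rules that meet the lower bound or escape its assumptions. Let $\tau$ be the first $k$ with $M_k=J$. At that time the rings have reproduced one allreduce exactly.

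### A. Random Mixing with Greedy Weights

Let $x_i\in\mathbb R^p$ be the model at ring position $i$. Put $d_i=x_{i+1}-x_i$ and $f_i=x_{i+2}-x_{i-1}$. Give the edge $\{i,i+1\}$ the weight $\frac13+w_i$ in both directions, where

$$w_i=\frac1{30}\,\frac{\langle d_i,f_i\rangle}{|d_i|^2+|f_i|^2}\qquad(0/0=0). \tag{2}$$

The self weight is $\frac13-w_{i-1}-w_i$. Since $|w_i|\le1/60$, this local rule is symmetric and doubly stochastic. Appendix B proves the following bound.

**Theorem 2.** *If $p\le cL$, then for every centered $X_0\in\mathbb R^{L\times p}$ and every $k$, rule (2) gives*

$$\mathbb E\|X_k\|_F^2\le2\sqrt L\,\Big(\frac13-\frac cp\Big)^k\|X_0\|_F^2 .$$

Suppose that $X_0$ has $p$ equal nonzero singular values and that $Cp\log L\le k\le cL/p^2$. Theorems 1 and 2 then determine the optimum over causal doubly stochastic rules:

$$\inf\left(\frac{\mathbb E\|X_k\|_F^2}{\|X_0\|_F^2}\right)^{1/k}=\frac13-\Theta\Big(\frac1p\Big).$$

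### B. Random Mixing with Waiting or Lookahead

A designed schedule can be simulated by waiting for each required pair of learners to become adjacent. If the coming rings are known, models can instead be routed to their partners. Both methods are analyzed in Appendix C.

**Theorem 3.**

*(a) Every causal doubly stochastic rule has $\mathbb E\tau\ge cL$, and some such rule has $\mathbb E\tau=O(L\log L)$.*

*(b) If the rings are announced in blocks of $\lceil\log_3L\rceil$, some doubly stochastic rule has $\mathbb E\tau=O(\log^4L)$.*

### C. Random Mixing with Copying

We now keep causality and unit row sums, but drop the condition on column sums. A learner may then copy a neighbor's model. It still stores only one model.

**Theorem 4.** *There are causal rules, depending only on the rings, with the following properties.*

*(a) All $T_k$ are row stochastic, and $\mathbb E\tau=O(\log^2L)$.*

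*(b) All $T_k$ have unit row sums, at most one entry of one $T_k$ is negative, and $\mathbb E\tau=O(\log^{3/2}L)$.*

Both rules maintain a list of partial averages from which the global average can be recovered. In (a), each partial average is replicated for $O(\log L)$ iterations, after which a constant fraction of them merge.

In (b), each replication is followed by $O(s)$ phases of $s+1$ iterations, with $s$ at most of order $\sqrt{\log L}$. In a phase, learners form large sums without regard to duplicates, and a few of these sums are kept. A partial average counted exactly once leaves the list, and the others remain with corrected coefficients. One replication then shortens the list by a factor $2^{\Omega(s)}$. Repeatedly isolating part of a residual is an idea familiar from sparse recovery [18]. Appendix D gives the proof.

## IV. Discussion

Table I collects the results on exact averaging.

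**Table I.** Expected number of random rings needed for $M_k=J$.

| Weights | Knowledge of rings | Iterations |
|---|---|---|
| Doubly stochastic | Causal | $\Omega(L)$ and $O(L\log L)$ |
| Doubly stochastic | Blocks of $\lceil\log_3L\rceil$ | $O(\log^4L)$ |
| Row stochastic | Causal | $O(\log^2L)$ |
| Unit row sums, at most one negative entry | Causal | $O(\log^{3/2}L)$ |

Corollary 1 applies to the mixing matrices of any training run with causal doubly stochastic weights on fresh random rings, including weights optimized from gradients as in [9]. A system that generates its rings from a shared seed can escape the bound, but only by using the future rings or giving up double stochasticity.

Our results concern averaging and are not bounds on the training loss. The constants are not optimized, and the lower bound gives no numerical guarantee at the system sizes used in [2]. The rules in Theorems 3 and 4 assume exact arithmetic and global knowledge of the rings revealed so far. The negative weight in Theorem 4(b) may be large.

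Two gaps remain. The first is the factor $\log L$ in Theorem 3(a). The second lies between Theorem 4(b) and the bound $\tau\ge\log_3L$, which holds because a row of $M_k$ has at most $3^k$ nonzero entries.

## V. Summary

On fresh random rings, uniform weights attain the best exponential rate of any causal doubly stochastic rule for $o(L)$ iterations. In the range of Section III-A, adapting to a $p$-dimensional isotropic disagreement gains $\Theta(1/p)$ per iteration. Exact averaging takes at least order $L$ iterations in this class, but only polylogarithmically many with lookahead or copying.

## Appendix A. The Volume Contraction of a Random Ring

Let $\mathcal P$ be the set of the $4L$ ordered pairs of distinct learners at ring distance at most two. In this appendix $T$ ranges over all doubly stochastic mixing matrices on the ring. They satisfy $\|T\|_2\le1$. The matrix $B=T^{\mathsf T}T$ has entries in $[0,1]$, has $B_{uu}\ge1/3$, and has no other nonzero entries outside $\mathcal P$.

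Let $v_u\in\mathbb R^r$ be the rows of $V$, so that $\sum_uv_uv_u^{\mathsf T}=I$. We may assume $r\le c_0\sqrt L$ for any fixed $c_0>0$, since otherwise Proposition 1 is vacuous for large $C$.

### 1. Sums over nearby pairs

**Lemma 1.** *Fix vectors $z_{uw}$, $1\le u,w\le L$, in a Euclidean space, and put*

$$S=\sup_{|a|\le1}\sum_{(u,w)\in\mathcal P}|\langle a,z_{uw}\rangle|,\qquad \mu=\sup_{|a|\le1}\frac1L\sum_{u,w}|\langle a,z_{uw}\rangle|,\qquad \sigma^2=\frac1L\sum_{u,w}|z_{uw}|^2 .$$

*Then $\Pr(S>150\mu+t)\le C\sigma^2/t^2$ for all $t>0$.*

*Proof.* Each of the $4L$ ordered pairs of positions meets at most 14 others. They can therefore be split into 15 classes of disjoint pairs. Consider a class with $n\le L/2$ pairs. Let $S'$ be the supremum restricted to this class. Let $S^*$ be the same quantity when its $2n$ positions receive independent uniform labels, and let $z_1,\dots,z_n$ be the resulting independent vectors.

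We use three standard inequalities [19, Chapters 3 and 11]. With independent random signs $\epsilon_i$, symmetrization and then contraction give

$$\mathbb ES^*\le\mu+2\,\mathbb E\sup_{|a|\le1}\sum_i\epsilon_i|\langle a,z_i\rangle|\le\mu+2\,\mathbb E\Big|\sum_i\epsilon_iz_i\Big|\le\mu+2\sigma .$$

Replacing $z_i$ by $z_i'$ changes $S^*$ by at most $\max(|z_i|,|z_i'|)$. The Efron–Stein inequality thus gives $\operatorname{Var}S^*\le n\,\mathbb E|z_1|^2\le\sigma^2$. Hence $\|(S^*-\mu)_+\|_{L^2}\le3\sigma$.

To compare $S'$ with $S^*$, call a pair *clean* if each of its labels occurs only once among the $2n$ independent labels. Keep the labels of the clean pairs. Give the other positions distinct labels, drawn uniformly from those not kept.

Given the set of clean pairs, the law of this injective labeling is invariant under permutations of the labels, so it is uniform. The labeling is therefore independent of that set. Each pair is clean with probability $(1-1/L)(1-2/L)^{2n-2}\ge1/10$. As all summands are nonnegative,

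$$S'\le10\,\mathbb E[S^*\mid\text{labeling}].$$

Jensen's inequality gives $\|(S'-10\mu)_+\|_{L^2}\le30\sigma$. Adding the classes gives $\|(S-150\mu)_+\|_{L^2}\le450\sigma$, and Markov's inequality finishes the proof. ∎

### 2. No direction can be nearly annihilated

**Lemma 2.** *There is an absolute $c_1\in(0,1)$ with the following property. If a fixed $z\in\mathbb R^L$ satisfies $\frac12\le|z|^2\le1$ and $\max_uz_u^2\le b$, then*

$$\Pr\big(\min_T|Tz|<2c_1\big)\le e^{-c/b}.$$

*Proof.* Let $\beta=1/2000$. After possibly negating $z$, there are disjoint sets $A,D$ of learners such that

$$\sum_{u\in A}z_u^2\ge\frac1{16},\qquad |D|\ge\beta L,\qquad z_u>0\ \text{ and }\ z_w\ge-\frac{z_u}4\quad(u\in A,\ w\in D).$$

There are two cases.

- The entries with $|z_u|>8/\sqrt L$ contribute at least $1/4$ to $|z|^2$. Let $A$ consist of those with the sign that contributes more. Let $D=\{w:|z_w|\le2/\sqrt L\}$, which has at least $3L/4$ elements.
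- Otherwise the entries of one sign with $0<|z_u|\le8/\sqrt L$ contribute at least $1/8$, so there are at least $L/512$ of them. Let $A$ be the larger half, rounded up, and let $D$ be the rest.

Keep at most the $\lfloor\beta L/20\rfloor$ largest entries in $A$. Then still $\sum_Az_u^2\ge5c_2$ for an absolute $c_2>0$.

Call $u\in A$ *safe* if the four other learners within distance two of it lie in $D$. Some $v$ has $T_{vu}\ge1/3$. If $u$ is safe, then $(Tz)_v\ge z_u/3-\frac23\cdot z_u/4=z_u/6$. Safe learners are at distance at least three from each other, so these $v$ are distinct. For every $T$ we obtain

$$|Tz|^2\ge Y/36,\qquad Y=\sum_{u\text{ safe}}z_u^2 .$$

Go through $A$ in decreasing order of $z_u$. Skip $u$ if its position is already revealed. Otherwise reveal its position and the four surrounding labels. Each such step causes at most four later elements to be skipped. So the sum $W$ of $z_u^2$ over the elements not skipped is at least $c_2$.

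At each step, at least $L/2$ positions are at distance five or more from all earlier centers. At least $\beta L/2$ labels of $D$ remain unrevealed throughout. The current element is therefore safe with conditional probability at least $\rho=\frac12(\beta/2)^4$. Since $z_u^2\le b$,

$$\mathbb E\big[e^{-z_u^2\mathbf 1\{u\text{ safe}\}/b}\,\big|\,\text{past}\big]\le e^{-\rho z_u^2/(2b)} .$$

It follows that $\mathbb Ee^{(\rho W/2-Y)/b}\le1$, and hence $\Pr(Y\le\rho c_2/4)\le e^{-\rho c_2/(4b)}$. ∎

The next proof separates large coordinates and uses a net, as is standard for smallest singular values [17].

**Lemma 3.** *There is an absolute $\kappa\in(0,1/3)$ such that, with probability at least $1-Cr^2/L$, every $T$ satisfies $V^{\mathsf T}T^{\mathsf T}TV\succeq\kappa I$.*

*Proof.* Let $\varepsilon>0$ be a small absolute constant and put $b=r/(\varepsilon L)$. Call $u$ *heavy* if $|v_u|^2>b$. At most $\varepsilon L$ learners are heavy. Write a unit vector $x=Vy$ as $h+z$, where $h$ is its restriction to the heavy learners. Then $z_u^2\le b$ for all $u$, and

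$$|Tx|^2\ge|Tz|^2+\frac{|h|^2}3-2\sum_{(u,w)\in\mathcal P,\ u\text{ heavy}}|x_ux_w| . \tag{3}$$

Apply Lemma 1 to $z_{uw}=\mathbf 1\{u\text{ heavy}\}\,v_uv_w^{\mathsf T}$, with the Frobenius inner product. For every matrix $a$ we have $\sum_{u,w}(v_u^{\mathsf T}av_w)^2=\|a\|_F^2$. Cauchy–Schwarz therefore gives $\mu\le\sqrt\varepsilon$, and clearly $\sigma^2\le r^2/L$. Taking $a=yy^{\mathsf T}$, the sum in (3) is at most $151\sqrt\varepsilon$ for all $x$, except with probability $Cr^2/(\varepsilon L)$.

The vectors $z$ that arise with $|z|^2\ge1/2$ lie in the unit ball of a subspace of dimension at most $r$. They contain a $c_1$-net of size at most $(3/c_1)^r$. By Lemma 2 and $\|T\|_2\le1$, all of them satisfy $|Tz|\ge c_1$ for all $T$, except with probability $\exp(Cr-c\varepsilon L/r)$.

On these two events, (3) gives $|Tx|^2\ge\min(c_1^2,1/6)-302\sqrt\varepsilon$. Choose $\varepsilon$ to make this positive. Then choose $c_0$ so small that $\exp(Cr-c\varepsilon L/r)\le e^{-c\sqrt L}\le C/L$. ∎

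### 3. Proof of Proposition 1

Put $g_{uw}=\langle v_u,v_w\rangle$. These are the entries of the projection $VV^{\mathsf T}$, so $\sum_wg_{uw}=0$, $\sum_wg_{uw}^2=|v_u|^2$ and $\sum_u|v_u|^2=r$. Let

$$\zeta_{uw}=\min\big(|g_{uw}|,\ g_{uw}^2/|v_u|^2\big),$$

with $\zeta_{uw}=0$ if $v_u=0$. Let $T^0$ be the uniform mixing matrix on the ring and put $B^0=(T^0)^2$.

We claim that, except with probability $Cr^2/L$,

$$\sup_{\|a\|_F\le1}\sum_{\mathcal P}|v_u^{\mathsf T}av_w|\le151,\qquad \sum_{\mathcal P}\zeta_{uw}\le151,\qquad \Big|\sum_{\mathcal P}B^0_{uw}g_{uw}\Big|\le1 . \tag{4}$$

The first two bounds follow from Lemma 1. In both cases $\mu\le1$, while $\sigma^2$ is at most $r^2/L$ and $r/L$, respectively.

For the third, let $\sum^*$ denote a sum over distinct indices. The identities above give

$$\sum\nolimits^*g_{uw}^2\le r,\qquad \Big|\sum\nolimits^*g_{uw}g_{uw'}\Big|=\Big|\sum_ug_{uu}^2-\sum\nolimits^*g_{uw}^2\Big|\le r .$$

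Expanding $(\sum^*g_{uw})^2=r^2$ then gives $|\sum^*g_{uw}g_{u'w'}|\le7r^2$.

The coefficients $B^0$ depend only on positions. In the square of the third sum in (4), $O(L)$ terms involve two positions, $O(L)$ involve three, and $O(L^2)$ involve four. Its expectation is thus at most $C(r/L+r/L^2+r^2/L^2)\le Cr/L$. Markov's inequality proves the claim.

Now fix a ring satisfying (4) and the conclusion of Lemma 3, and take any $T$. Put $\delta_u=|(T-T^0)e_u|$. Columns sum to one, so

$$B_{uu}=\tfrac13+\delta_u^2,\qquad \delta_u^2\le\tfrac23,\qquad |B_{uw}-B^0_{uw}|\le\delta_u+\delta_w .$$

Write $3V^{\mathsf T}BV=I+G+H$, where

$$G=3\sum_u\delta_u^2v_uv_u^{\mathsf T},\qquad H=3\sum_{\mathcal P}B_{uw}v_uv_w^{\mathsf T}.$$

Then $0\preceq G\preceq2I$, and (4) gives $\|H\|_F\le C$. Put $\gamma=\operatorname{tr}G$. By $\delta_u\le1$ and AM–GM,

$$6\delta_u|g_{uw}|\le\tfrac3{32}\delta_u^2|v_u|^2+96\,\zeta_{uw}.$$

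Each $u$ is the first element of four pairs in $\mathcal P$. Hence (4) yields

$$\operatorname{tr}H\ge-3-6\sum_{\mathcal P}\delta_u|g_{uw}|\ge-\frac\gamma8-C . \tag{5}$$

By Lemma 3, $I+G+tH\succeq3\kappa I$ for $0\le t\le1$. The second derivative of $t\mapsto\log\det(I+G+tH)$ is therefore at least $-\|H\|_F^2/(3\kappa)^2$, and

$$\log\det(I+G+H)\ge\log\det(I+G)+\operatorname{tr}\big((I+G)^{-1}H\big)-C .$$

The first term on the right is at least $\gamma/2$, because $\log(1+x)\ge x/2$ on $[0,2]$. Since $\|I-(I+G)^{-1}\|_F^2\le\gamma$, the second is at least $\operatorname{tr}H-C\sqrt\gamma$. With (5) we conclude that

$$\log\det(3V^{\mathsf T}BV)\ge\tfrac38\gamma-C\sqrt\gamma-C .$$

The right side is bounded below by an absolute constant. ∎

## Appendix B. The Convergence Rate of Greedy Weights

We prove Theorem 2. For a nonzero centered state put

$$E=\sum_u|x_u|^2,\qquad Q=\Big(L\sum_u|x_u|^4\Big)^{1/2},$$

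so that $E\le Q\le\sqrt L\,E$. Primes denote values after one iteration, and expectations are conditional on the current state.

*Second moment.* Let $y_i=(x_{i-1}+x_i+x_{i+1})/3$. Then $x_i'=y_i+w_id_i-w_{i-1}d_{i-1}$ and $y_{i+1}-y_i=f_i/3$. Therefore

$$E'\le\sum_i|y_i|^2-\frac23\sum_iw_i\langle d_i,f_i\rangle+4\sum_iw_i^2|d_i|^2\le\sum_i|y_i|^2-\frac\Gamma{60},$$

where

$$\Gamma=\sum_i\frac{\langle d_i,f_i\rangle^2}{|d_i|^2+|f_i|^2}.$$

By (1), $\mathbb EE'\le E/3-\mathbb E\Gamma/60$.

*The gain.* First suppose that the four labels defining $d$ and $f$ are independent and uniform. Then $d$ and $f$ are independent and identically distributed, with $\mathbb E|d|^2=2E/L$ and $\mathbb E|d|^4\le16Q^2/L^2$. Put $R=16Q^2/(EL)$ and $\Sigma=\mathbb E[dd^{\mathsf T}\mathbf 1\{|d|^2\le R\}]$. Then $\operatorname{tr}\Sigma\ge E/L$.

A summand of $\Gamma$ is at least $\langle d,f\rangle^2\,\mathbf 1\{|d|^2,|f|^2\le R\}/(2R)$. This variable lies in $[0,R/2]$ and has mean

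$$\frac{\operatorname{tr}(\Sigma^2)}{2R}\ge\frac{E^2}{2RpL^2}.$$

The labels collide with probability at most $6/L$, so requiring distinct labels lowers the mean by at most $3R/L$. Summing over positions gives

$$\mathbb E\Gamma\ge\frac{E^3}{32pQ^2}-\frac{48Q^2}{EL}. \tag{6}$$

*Fourth moment.* All weights lie in $[0,11/30]$. For nonnegative $a_1,a_2,a_3$, AM–GM gives

$$(a_1+a_2+a_3)^4\le1.1\sum_ja_j^4+C\sum_{j<l}a_j^2a_l^2 .$$

For distinct positions, $\mathbb E|x_i|^2|x_j|^2\le E^2/(L(L-1))$. As $3.3\,(11/30)^4<1/16$, we get $\mathbb E(Q')^2\le Q^2/16+CE^2$. Hence $\mathbb EQ'\le Q/4+C_1E$ for an absolute $C_1\ge1$.

*Combining the moments.* Put $K=48C_1$, $\lambda=1/(3840K^2C_1p)$ and $\Phi=E+\lambda Q$. Then

$$\mathbb E\Phi'\le\frac\Phi3-\frac{\lambda Q}{12}+\Big(\lambda C_1E-\frac{\mathbb E\Gamma}{60}\Big).$$

If $Q>KE$, the bracket is at most $\lambda Q/48$. If $Q\le KE$ and $p\le L/(3072K^4)$, then (6) gives $\mathbb E\Gamma\ge E/(64pK^2)$, and the bracket is nonpositive.

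Since $Q\ge\Phi/2$, both cases give $\mathbb E\Phi'\le(\frac13-\frac\lambda{32})\Phi$. Iterate and use $E\le\Phi\le2\sqrt L\,E$. ∎

## Appendix C. Exact Averaging with Doubly Stochastic Weights

We prove Theorem 3. Theorem 1 with $r=1$ gives $\Pr(\tau\le k)\le Ck/L$, which proves the lower bound.

For the upper bounds we use the Base-2 graph of [12, Theorem 1]. For every $L$, it provides $m\le2\log_2L+2$ doubly stochastic matrices, each supported on a matching and the diagonal, whose product is $J$. Each matrix is a set of operations on disjoint pairs.

*Waiting.* An operation is ready when all earlier operations of its two learners are complete. Ready operations are disjoint. Perform each in the first iteration in which its learners are adjacent. Its waiting time $W$ is geometric with parameter $2/(L-1)$, so $\mathbb Ee^{W/L}\le2$.

Each operation has at most two immediate predecessors. Trace back from the last operation, always through the predecessor that finished last. This expresses the total time as the sum of the waiting times along a chain of at most $m$ operations. There are at most $Lm2^m$ such chains.

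Along a fixed chain the waiting times are independent, because each starts at a stopping time no earlier than the end of the previous one. Thus $\mathbb Ee^{\tau/L}\le Lm4^m$, and Jensen's inequality gives $\mathbb E\tau=O(L\log L)$.

*Lookahead.* Let $\ell=\lceil\log_3L\rceil$. Within a block, a *route* from $a$ to $b$ is a sequence $a=u_0,\dots,u_\ell=b$ in which $u_t$ is equal or adjacent to $u_{t-1}$ on ring $t$. Move the model at $a$ along the route by swaps. When it would first enter $b$, perform the pair operation instead. Routes on disjoint sets of learners can run together. We track the locations of displaced models. The final permutation $P$ is harmless because $PJ=J$.

Let $M$ be the product of the uniform mixing matrices of a block. Its entries sum to $L$, and $\mathbb E\|M\|_F^2\le2$ by (1). By Cauchy–Schwarz and Jensen, it has at least $L^2/2$ nonzero entries in expectation. By symmetry, a given pair of distinct learners has a route with probability at least $1/3$.

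Any learner lies on routes of at most $(\ell+1)3^\ell$ ordered pairs. So at most $9(\ell+1)^2L^3$ ordered quadruples describe two pairs with intersecting routes. By symmetry, two given disjoint pairs have intersecting routes with probability at most $C\ell^2/L$.

Suppose $n$ operations of the current matching are pending. Before examining the block, select $\min(n,\lfloor cL/\ell^2\rfloor)$ of them. With probability at least $1/4$, each has a route that meets no route of another selected pair, and is then performed.

The expected number of blocks is therefore $O(\ell^2)$ until $n\le cL/\ell^2$, and $O(\log L)$ after that. The $m$ matchings take $O(m\ell^3)=O(\log^4L)$ expected iterations. ∎

## Appendix D. Exact Averaging with Copying

We prove Theorem 4. Regard learner $u$ as holding row $u$ of $M_k$, a vector with coordinate sum one. We maintain a list of $m$ such vectors $a_i$, called *tokens*, and real coefficients $\alpha_i$ with

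$$\sum_i\alpha_ia_i=\mathbf 1^{\mathsf T}/L . \tag{7}$$

In particular $\sum_i\alpha_i=1$. Each token has its own nonempty set of *holders*, and the remaining learners are *free*. Initially the tokens are the rows of $I$, with coefficients $1/L$. A learner given no instruction keeps its vector.

Tokens $i,j$ with adjacent holders can be *merged* into $(\alpha_ia_i+\alpha_ja_j)/(\alpha_i+\alpha_j)$, with coefficient $\alpha_i+\alpha_j$. This is a convex combination when the signs agree.

The successor map of a ring is a uniform $L$-cycle. For fixed disjoint sets $A,D$ with $|A||D|\le L/4$, let $N$ count the members of $A$ whose successor lies in $D$. Then

$$\Pr(N=1)\ge\mathbb EN-\mathbb E[N(N-1)]\ge\frac{|A||D|}{L-1}\Big(1-\frac{|A||D|}{L-2}\Big)\ge\frac{2|A||D|}{3L}. \tag{8}$$

### 1. Basic steps

*Initial merging.* With one holder per token, the expected number of ring edges between holders is $m(m-1)/(L-1)$. At least a third of these edges form a matching. Merging along it reaches $m\le L/C_0$ in $O(1)$ expected iterations, for any fixed $C_0\ge10$.

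*Replication.* This is standard rumor spreading [20]. Let $m\le L/10$ and $r=\lfloor L/(10m)\rfloor$, so that $L/20\le mr\le L/10$. Start with one holder per token. A free successor of a holder copies the token and becomes a holder, until that token has $r$ holders.

Each successor is free with probability at least $9/10$. By Markov's inequality, a token with $n$ holders reaches at least $\min(r,3n/2)$ holders in one iteration with probability at least $4/5$. A Chernoff bound and a union bound show that, from any state, all tokens finish within $C\log L$ iterations with probability at least $1/2$. The expected time is $O(\log L)$.

*Broadcast.* When one token remains, (7) says that it equals $\mathbf 1^{\mathsf T}/L$. Copy it to successors without a cap. Below $L/2$ holders, their number grows by a factor $5/4$ with probability at least $1/3$. After that, each remaining learner receives it with probability at least $1/2$ per iteration. So $M_k=J$ after $O(\log L)$ further expected iterations.

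### 2. Proof of part (a)

After initial merging, repeat the following while $m\ge2$. Replicate, and mark one holder of each of $\lfloor m/2\rfloor$ tokens. By (8), each other token has a holder that succeeds a marked learner on the next ring with probability at least $1/90$. In that case merge it with one such marked learner's token.

These merges are disjoint, since each marked learner has only one successor. The expected list length falls by a constant factor, so $O(\log L)$ expected repetitions suffice. All coefficients stay positive. Finish with a broadcast. ∎

### 3. Proof of part (b)

Let $s_0$ be a large absolute constant and put $C_0=4^{s_0}$. After initial merging, we run stages while $m>C_0$. For a stage, set

$$s=\Big\lfloor\tfrac12\min\big\{\sqrt{\log_2L},\ \log_2m,\ \log_2(L/m)\big\}\Big\rfloor\ge s_0 .$$

The stage replicates the $m$ *old* tokens and then runs $120s$ phases. The holders of old tokens are frozen for the whole stage. Phases create *new* tokens, each with one holder, which is also frozen. We will see that there are at most $m$ new tokens, so at least $4L/5$ learners are always free. An old token is *live* while its coefficient is nonzero.

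**One phase.** Choose a sign shared by at least half of the live tokens, and call the live tokens of that sign *active*. The phase uses rings numbered $0,\dots,s$. Each free learner carries a formal value, updated as follows.

- On ring $0$, its value becomes $\alpha_ia_i$ if its predecessor holds an active token $i$, and zero otherwise.
- On each of the rings $1,\dots,s$, it adds the value of its predecessor if that predecessor is free.

A learner with a nonzero value physically holds that value divided by its coordinate sum. Active coefficients share a sign, so every such update is a convex combination. A learner with value zero keeps its vector, which the others ignore.

The final value of a free learner $u$ is the sum of the ring-$0$ values over a multiset $D(u)$. To construct it, start with $\{u\}$ and, for $t=s,\dots,1$, adjoin the free predecessors on ring $t$ of all current elements. Thus $D(u)$ does not depend on ring $0$, and $|D(u)|\le2^s$. Following successors instead shows that each learner belongs to at most $2^s$ of these multisets.

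Call $u$ *good* if $D(u)$ has no repeated element and $|D(u)|\ge2^{s/2}$. Expose the rings in the order $s,\dots,1$. A first repetition requires the predecessor of a current element to be a current element. This has total probability at most $4^s/(L-1)\le1/10$.

Each predecessor is free with probability at least $3/4$, and $\log_2(1+x)\ge x$ on $[0,1]$. Hence $\mathbb E\log_2|D(u)|\ge3s/4$. Markov's inequality applied to $s-\log_2|D(u)|$ gives $\Pr(|D(u)|<2^{s/2})\le1/2$. So each free learner is good with probability at least $2/5$.

The expected number of good learners is at least $8L/25$. With probability at least $1/5$ there are therefore at least $L/10$ of them. If there are fewer, the phase leaves the list unchanged.

Otherwise, greedily select good learners with pairwise disjoint sets $D(u)$ until their union $D$ has size at least $L/(8r)$. Make the selection using only rings $1,\dots,s$. It cannot get stuck, because $r\ge4^s/20$ and so fewer than $2^sL/(8r)\le L/10$ learners are excluded at any step. Since $2^s\le m\le L/(8r)$, the selected set $S$ satisfies

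$$\frac L8\le r|D|\le\frac L4,\qquad |S|\le|D|\,2^{-s/2}\le5m\,2^{-s/2}.$$

Let $N_i$ count the holders of active token $i$ whose successor on ring $0$ lies in $D$. The values at $S$ add up to $\sum_{i\text{ active}}N_i\alpha_ia_i$. Make each nonzero value at $S$ a new token, with its coordinate sum as its coefficient. Replace each active $\alpha_i$ by $(1-N_i)\alpha_i$. This preserves (7). The selection is made after ring $s$, so the rule is causal.

As $D$ is independent of ring $0$, (8) gives $\Pr(N_i=1\mid D)\ge1/12$. A token with $N_i=1$ ceases to be live. In expectation, a phase thus removes at least a fraction $\frac12\cdot\frac15\cdot\frac1{12}=\frac1{120}$ of the live tokens.

**One stage.** After $120s$ phases, the expected number of live old tokens is at most $me^{-s}$. The number of new tokens is always at most $600sm\,2^{-s/2}\le m$, as was needed above. For large $s_0$, the length $m'$ of the resulting list satisfies

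$$\mathbb Em'\le m\big(e^{-s}+600s\,2^{-s/2}\big)\le\tfrac12\,m\,2^{-s/4}.$$

With probability at least $1/2$ we have $m'\le m2^{-s/4}$, and we accept the new list. Otherwise we restore the old list and coefficients, which is possible because the old holders were frozen. The expected duration of a stage is $O(\log L)+120s(s+1)=O(\log L)$.

**Total time.** Put $n=\log_2L$ and $x=\log_2m$. An accepted stage lowers $x$ by at least $c\min\{\sqrt n,\,x,\,n-x\}$. The ranges $n-x\le\sqrt n$ and $x\le\sqrt n$ each take $O(\log n)$ accepted stages. The range between them takes $O(\sqrt n)$. We thus reach $m\le C_0$ in $O(\log^{3/2}L)$ expected iterations, using only convex combinations.

Now any two specified tokens can be merged in $O(\log L)$ expected iterations. After replication, a given holder of the first is followed by a holder of the second with probability $r/(L-1)\ge c$ in every iteration.

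Merge all tokens with positive coefficients, and then all tokens with negative coefficients. If two tokens remain, their coefficients sum to one. Merging them uses one row with unit sum and one negative entry. A broadcast completes the proof. ∎
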